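# Optimal Data-Dependent Bounds for the Logarithmic Loss: Polytopes, Curved Bodies, and Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the minimax regret for the logarithmic loss on a convex body grows with the loss $L$ of the best action, when the number of rounds is unrestricted. Up to $\log L$ and factors polynomial in the dimension, the regret is governed by how well polytopes approximate the body. For semialgebraic bodies there are exactly two rates: $\Theta(\log L)$ on polytopes and $\Theta(\sqrt L)$ on all others. For online learning of $d$-dimensional quantum states, the regret is $\Theta(\sqrt{dL\log d})$ once $L$ is at least a constant multiple of $d^2$. Thus a single qubit already has an exponentially worse dependence on $L$ than online portfolio selection. We also determine the minimax gradual-variation regret for quantum states. The small-loss upper bounds come from following the regularized leader (FTRL) with damped gradients and a bounded, multi-scale substitute for the barrier.

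## 1 Introduction

In online portfolio selection (OPS), a learner repeatedly picks a point $x$ of the simplex $\Delta_d$ and pays $-\log\langle a_t,x\rangle$. In online learning of quantum states, it picks $\rho$ from the set $\mathcal D_d$ of $d\times d$ density matrices and pays $-\log\operatorname{tr}(A_t\rho)$. Both are instances of one game: the actions form a convex body $\mathcal X$, and each loss is $-\log p_t$ for an affine function $p_t:\mathcal X\to[0,1]$. These losses are neither Lipschitz nor smooth. Over $T$ rounds, the worst-case regret is $O(n\log T)$ on every $n$-dimensional body, whatever its shape [HAK07].

Tsai, Lin, and Li [TLL23] obtained the first data-dependent bounds for OPS with arbitrary price relatives. Their small-loss bound is $O(\sqrt{dL_T^\star}\log T+d\log^2T)$, where $L_T^\star$ is the cumulative loss of the best action. They asked how far such results extend beyond OPS. They also asked whether the regret can be logarithmic in $L_T^\star$ and independent of $T$, as it is for smooth exp-concave losses [OCG12].

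We answer the second question for the logarithmic loss on general convex bodies. Dependence on $T$ can always be removed, but the optimal dependence on $L_T^\star$ is determined by the shape of the body. Define the *minimax small-loss regret*
$$\mathcal R_{\mathcal X}(L):=\inf_{\text{algorithms}}\ \sup\{R_T:\ T\in\mathbb N,\ p_1,\dots,p_T\text{ such that }L_T^\star\le L\},$$
where $R_T$ is the regret.

An *$\varepsilon$-kernel* [AHV04] is a set $S\subseteq\mathcal X$ with $\mathcal X\subseteq\operatorname{conv}S+\varepsilon(\mathcal X-\mathcal X)$. For finite $S$, this is equivalent to $\min_S\ell\le\varepsilon$ for every affine $\ell$ with $\ell(\mathcal X)=[0,1]$. Let $N(\varepsilon)$ be the least size of an $\varepsilon$-kernel, and set
$$\Gamma=\Gamma_{\mathcal X}(L):=\min\{G\in\mathbb N:\ \log N(\mathrm e^{-L/G})\le G\}.$$

**Theorem 1.1.** *For every $n$-dimensional convex body $\mathcal X$ and every $L\ge2n$,*
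$$c\,(\Gamma/n+\log L)\ \le\ \mathcal R_{\mathcal X}(L)\ \le\ C\,\big(n\Gamma+(n+\Gamma)\log L\big).$$
*If $\mathcal X$ is semialgebraic, then as $L\to\infty$, with constants depending on $\mathcal X$,*
$$\mathcal R_{\mathcal X}(L)=\begin{cases}\Theta(\log L)&\text{if }\mathcal X\text{ is a polytope},\\ \Theta(\sqrt L)&\text{otherwise}.\end{cases}$$

Informally, an outcome of probability $\mathrm e^{-k}$ costs the best action a loss of $k$, so a budget $L$ allows $L/k$ such outcomes. Each can force about a constant regret, until the learner has acquired the $\log N(\mathrm e^{-k})$ nats visible at that resolution. The quantity $\Gamma$ balances these two limits.

For quantum states, we also obtain the sharp dependence on the dimension.

**Theorem 1.2.** *Let $d\ge2$.*

*(i) For $L\ge Cd\log^3d$,*
$$\mathcal R_{\mathcal D_d}(L)=\Theta\Big(\sqrt{dL\log\min\{d,L/d\}}\Big).$$

*(ii) Let $T\ge(2d)^{14}$ and $V\ge d\log T$. Over sequences of $T$ matrices $A_t\succeq0$ with $\|A_t\|_{\rm op}=1$ and $\sum_{t=2}^T\|A_t-A_{t-1}\|_{\rm op}^2\le V$, the minimax regret is*
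$$\Theta\Big(\min\big\{\sqrt{dV\log T},\ d^2\log T\big\}\Big).$$

The standard regret guarantees for OPS have quantum counterparts that are worse by at most a factor of $d$ [LT26, Table 1]. Small-loss regret does not follow this pattern. It is $O(d\log L)$ on $\Delta_d$ for $L\ge2d$, and $\Theta(\sqrt L)$ already on $\mathcal D_2$. Appendix A summarizes the bounds.

**Technical Contributions.**

- Theorem 4.1 replaces a barrier by a weighted sum of barriers of dilated bodies. The sum is bounded, which removes $\log T$. Damping the gradients controls the rounds with very large loss.
- Theorem 6.1 turns poor approximability by polytopes into regret, on an arbitrary body. The adversary samples rare-event tests from a posterior, and a rank inequality shows that these tests are informative.
- Theorem 6.2 reveals a quantum state one binary digit at a time. Reducing the number of undetermined coordinates at finer scales produces the factor $\sqrt{\log d}$.
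- Theorem 5.3 obtains a gradual-variation bound by adding one Frank–Wolfe step to ordinary FTRL. The argument needs no commutativity.

**Notations.** Logarithms are natural unless a base is shown. The positive constants $c,C,C_0,C_1$, and those hidden by $O,\Omega,\Theta$, are universal unless stated otherwise. We write $[m]=\{1,\dots,m\}$ and $v_{1:t}=v_1+\dots+v_t$. Standard basis vectors are denoted by $e_j$. A convex body is a compact convex set of dimension $n\ge1$, whose affine hull we identify with $\mathbb R^n$.

## 2 Related Works

### 2.1 Worst-Case Regret for the Logarithmic Loss

The minimax regret of OPS is $\Theta(d\log T)$ [CO96, OC98]. It can now be attained with per-round cost independent of $T$ [OPS26]. For quantum states, exponential weights has regret $O(d^2\log T)$ [HAK07, ZAK22]. Li and Tseng [LT26] showed that the exponent of $d$ is optimal, and a matching lower bound is reported in [Sen26]. These results do not concern sequences with small loss or small variation.

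### 2.2 Data-Dependent Bounds

For smooth exp-concave losses with bounded gradients, the regret can be logarithmic in the best loss [OCG12] or in the gradual variation [C+12]. Without these assumptions, the closest works are [TLL23] and [TCL24]. The latter extends the self-bounding inequality of the former to density matrices. Both analyses retain factors of $\log T$.

Mayo [May26] and Sakaue [Sak26] determine minimax small-loss regret, independent of the horizon, for linear and convex losses respectively. They require bounded gradients, which excludes our setting. For linear losses, curvature of the action set can reduce regret [HLGS17]. In Theorem 1.1 it has the opposite effect.

### 2.3 Sources of the Techniques

Our FTRL analysis builds on the local-norm arguments of [AHR12, TLL23]. Lemma 3.1(b) is a variant of the self-bounding inequalities in [TLL23, TCL24]. Multi-scale potentials were used to remove horizon dependence in contextual search [LPS21]. Replacing linearization by the Fenchel–Young inequality appears in [CO23].

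The proof of Theorem 6.1 adapts the information-ratio argument of Russo and Van Roy [RV16] and a standard rank bound for perturbed identity matrices [Alo09]. Measurements nearly orthogonal to the unknown state, which underlie Theorem 6.2, are familiar from adaptive tomography [M+13].

## 3 "Smoothness" at Every Scale

### 3.1 The Game

In round $t$:

- Learner chooses $x_t\in\mathcal X$;
- Reality reveals an affine function $p_t:\mathcal X\to[0,1]$ that is not identically zero;
- Learner pays $\lambda_t:=f_t(x_t)$, where $f_t:=-\log p_t$.

We write
$$R_T(u):=\lambda_{1:T}-\sum_{t=1}^Tf_t(u),\qquad L_T^\star:=\min_{u\in\mathcal X}\sum_{t=1}^Tf_t(u),\qquad R_T:=\lambda_{1:T}-L_T^\star.$$
By convexity, it suffices to consider deterministic algorithms. Dividing $p_t$ by its maximum preserves the regret and cannot increase $L_T^\star$. Hence the normalization $\max_{\mathcal X}p_t=1$ of [TLL23] gives the same $\mathcal R_{\mathcal X}$.

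We use the usual aggregation rule [CL06]. Given countably many algorithms with prior probabilities $\pi_z$ and iterates $x_t^z$, average the iterates with weights proportional to $\pi_z\prod_{s<t}p_s(x_s^z)$. The resulting loss exceeds that of algorithm $z$ by at most $\log(1/\pi_z)$.

In particular, $L$ need not be known. Aggregating over $L=2,4,8,\dots$ gives a single algorithm with regret at most $\mathcal R_{\mathcal X}(2L_T^\star+2)+O(\log\log(L_T^\star+4))$.

### 3.2 Dilated Barriers

Let $F$ be a $\nu$-self-concordant barrier of $\mathcal X$, where $\nu\ge1$. One can always take $\nu=n$ [LY21]. On $\Delta_d$ and $\mathcal D_d$, the log-barrier and $-\log\det$ give $\nu=d$. Translate so that $F$ is minimized at the origin and $F(0)=0$.

For $i=0,1,2,\dots$, define
$$\varepsilon_i:=\exp(-2^i),\qquad F_i(x):=F\big(x/(1+\varepsilon_i)\big).$$
Then $F_i$ is a $\nu$-self-concordant barrier of $(1+\varepsilon_i)\mathcal X$. Denote its local norm at $x$ by $\|h\|_{i,x}:=\langle h,\nabla^2F_i(x)h\rangle^{1/2}$, the dual norm by $\|\cdot\|_{i,x,*}$, and its Bregman divergence by $B_i$.

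**Lemma 3.1.** *For all $i\ge0$ and $x\in\mathcal X$:*

*(a) $0\le F_i(x)\le\nu2^{i+1}$;*

*(b) $\|\nabla p\|_{i,x,*}\le\min\{p(x),1-p(x)\}+\varepsilon_i$ for every affine $p:\mathcal X\to[0,1]$;*

*(c) $\|h\|_{i,x}\le18\nu^2/\varepsilon_i$ for every $h\in\mathcal X-\mathcal X$.*

The proof is in Appendix B. By (b), a round with loss about $2^i$ can be controlled by $F_i$ alone, and by (a) this function is bounded on $\mathcal X$.

## 4 Analysis of Damped FTRL with a Multi-Scale Barrier

Fix nonnegative functions $H_i$ on $\mathcal X$ such that each $H_i-F_i$ is affine and $H_i=F_i$ for all but finitely many $i$. We will use $H_i=F_i$ and $H_i=B_i(\cdot,z)$.

The algorithm also uses learning rates $\eta_t$ and weights $w_{t,i}$, chosen before round $t$, that satisfy
$$0<\eta_t\le\frac1{18},\qquad \frac{4^{-i}}{\eta_t}\le w_{t,i}\le w_{t+1,i},\qquad\sum_i w_{t,i}2^i<\infty.\tag{1}$$

**Algorithm 1 (Damped Multi-Scale FTRL).** In round $t$:

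1. Play a minimizer $x_t$ of $G_t(x):=\langle v_{1:t-1},x\rangle+\sum_iw_{t,i}H_i(x)$ on $\mathcal X$.
2. Let $i_t$ be the least integer $i\ge0$ with $2^i\ge\lambda_t$.
3. Set $\theta_t:=\min\{1,w_{t,i_t}/4\}$ and $v_t:=\theta_t\nabla f_t(x_t)$.

**Theorem 4.1.** *Under (1), all losses of Algorithm 1 are finite, and for every $u\in\mathcal X$,*
$$R_T(u)\le\sum_iw_{T,i}H_i(u)+\sum_{t=1}^Tc_t,\qquad c_t:=\begin{cases}36\eta_t\lambda_t,&\lambda_t<1/2,\\ 2\log(1+4/w_{t,i_t}),&\lambda_t\ge1/2.\end{cases}$$

The proof is in Appendix C. Our default parameters, for nondecreasing integers $j_t\ge5$, are
$$\eta_t=2^{-j_t},\qquad w_{t,i}=\min\{2^{j_t-i},4^{j_t-i}\}.\tag{2}$$
They satisfy (1).

## 5 Data-Dependent Upper Bounds

### 5.1 Small-Loss Bounds

The first bound requires no knowledge of $T$ or $L_T^\star$.

**Theorem 5.1.** *Run Algorithm 1 with $H_i=F_i$ and parameters (2), where $j_t$ is the least integer $j\ge5$ with $\lambda_{1:t-1}\le\nu j4^j$. Then, for every $T$,*
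$$R_T=O\Big(\nu+\sqrt{\nu L_T^\star\log(2+L_T^\star/\nu)}\Big).$$

For example, the regret on $\Delta_d$ or $\mathcal D_d$ is $O(d)$ whenever $L_T^\star=O(d)$.

To sharpen this bound, we guess a point $z$ near the best action, center the coarse scales at $z$, and aggregate over the guesses.

**Theorem 5.2.** *(i) For $L\ge2$,*
$$\mathcal R_{\mathcal X}(L)=O\Big(\sqrt{\nu L\log(2+n/\nu)}+\nu+n\log(\nu+L)\Big).$$
*(ii) For $L\ge2n$, we have $\mathcal R_{\mathcal X}(L)=O\big(n\Gamma+(n+\Gamma)\log L\big)$.*

With $\nu=n$, part (i) gives $O(\sqrt{nL}+n\log(n+L))$ on every convex body. Both theorems are proved in Appendix D.

**Time Complexity.** The algorithm of Theorem 5.1 stores $O(n)$ numbers. Each round uses one loss value, one gradient, and one convex minimization, which we treat as exact. The objective is separable on $\Delta_d$, and becomes separable on $\mathcal D_d$ after diagonalizing $v_{1:t-1}$. The algorithms of Theorem 5.2 aggregate exponentially many copies and serve to identify the minimax rates.

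### 5.2 Gradual-Variation Bound

Assume here that $\max_{\mathcal X}p_t=1$ and that $T\ge2$ is known. Set $p_0\equiv1$, and define
$$\delta_t:=\max_{\mathcal X}|p_t-p_{t-1}|,\qquad V_T:=\sum_{t=2}^T\delta_t^2.$$
Thus $\delta_t=\|a_t-a_{t-1}\|_\infty$ in OPS, and $\delta_t=\|A_t-A_{t-1}\|_{\rm op}$ for quantum states. This measures variation of the data, as the OPS bound of [C+12] does. It differs from the quantity in [TLL23], which measures gradients at the algorithm's iterates.

**Algorithm 2 (FTRL with a Frank–Wolfe Step).** In round $t$:

1. Set $\eta_t:=\min\big\{1/64,\ \sqrt{\nu\log T/(1+\sum_{s<t}\delta_s^2)}\big\}$.
2. Let $y_t$ minimize $\sum_{s<t}\langle\nabla f_s(y_s),x\rangle+F(x)/\eta_t$.
3. Let $z_t$ maximize $p_{t-1}$ on $\mathcal X$, and set $\beta_t:=16\eta_t(1-p_{t-1}(y_t))$.
4. Play $x_t:=(1-\beta_t)y_t+\beta_tz_t$.

**Theorem 5.3.** *Algorithm 2 satisfies $R_T=O(\sqrt{\nu V_T\log T}+\nu\log T)$.*

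The proof is in Appendix E.

**Time Complexity.** On $\mathcal D_d$, a round needs a constant number of eigendecompositions and a one-dimensional convex minimization, as in [TCL24].

## 6 Data-Dependent Lower Bounds

### 6.1 Arbitrary Convex Bodies

**Theorem 6.1.** *For every real $k\ge1$ and integer $D\ge1$,*
$$\mathcal R_{\mathcal X}(5kD)\ge\frac12\min\Big\{\log\frac{N(\mathrm e^{-k})}2,\ \frac D{192n}\Big\}.$$

The proof, in Appendix F, assumes no regularity of the boundary.

### 6.2 Quantum States

The factor $1/n$ in Theorem 6.1 loses too much for Theorem 1.2. The following construction avoids it.

**Theorem 6.2.** *Let $\lfloor d/2\rfloor\ge r_1\ge\dots\ge r_K\ge1$ be integers with $r_{k+1}\ge r_k/2$. For every algorithm on $\mathcal D_d$, there is a sequence $p_1,\dots,p_T$ with*
$$R_T\ge\frac d{400}\sum_kr_k,\qquad L_T^\star\le C_1d\sum_kr_k^2(k+\log d),\qquad T\le200d^3\sum_kr_k^24^k.$$
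*The sequence consists of at most $2d\sum_kr_k^2$ runs of identical functions.*

For a qubit, this gives regret $\Omega(K)$ with best loss $O(K^2)$. The horizon is exponential in $K$, as it must be, since regret $O(\log T)$ is attainable.

The construction also shows that exp-concavity alone does not suffice for Theorem 5.1.

**Corollary 6.3.** *Suppose Reality may announce any concave $p_t:\mathcal D_2\to[0,1]$, that is, any nonnegative $1$-exp-concave loss. For every algorithm and every $K\in\mathbb N$, some sequence has $L_T^\star\le5K$ and $R_T\ge K/200$.*

Appendix G proves these two statements. Appendix H then derives Theorems 1.1 and 1.2.

## 7 Concluding Remarks

The worst-case regret for the logarithmic loss grows like $\log T$ on every convex body. The small-loss regret distinguishes between bodies, and in particular separates portfolios from quantum states. Outside the semialgebraic class, every exponent of $L$ between $0$ and $1/2$ occurs (Remark H.1).

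Three questions remain. The general bounds in Theorem 1.1 differ by a factor of $\log L$ and powers of $n$. Theorem 1.2(i) does not cover $L<Cd\log^3d$. Finally, within the range of that theorem, the first-order algorithm of Theorem 5.1 is optimal when $L$ is polynomial in $d$, but its bound loses a factor of $\sqrt{\log L/\log d}$ for larger $L$.

---

## Appendix A. A Summary of the Bounds

Constant factors are omitted. Parameter ranges are those of the theorems.

| Setting | Regret | Source |
|---|---|---|
| $\Delta_d$, first-order algorithm | $\sqrt{dL}\log T+d\log^2T$ | [TLL23] |
| $\Delta_d$ or $\mathcal D_d$, first-order algorithm | $\sqrt{dL\log(2+L/d)}+d$ | Theorem 5.1 |
| Any fixed body, minimax | between $\Gamma$ and $\Gamma\log L$ | Theorem 1.1 |
| $\mathcal D_d$, minimax small-loss | $\sqrt{dL\log\min\{d,L/d\}}$ | Theorem 1.2(i) |
| $\mathcal D_d$, minimax gradual-variation | $\min\{\sqrt{dV\log T},d^2\log T\}$ | Theorem 1.2(ii) |

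## Appendix B. Properties of Self-Concordant Barriers

Let $\omega(s)=s-\log(1+s)$. Its conjugate $\omega_*(s)=-s-\log(1-s)$ satisfies $\omega_*(s)\le s^2$ on $[0,1/2]$. Write $\|\cdot\|_x$ for the local norm of $F$. The following facts hold for $x\in\operatorname{int}\mathcal X$ [Nes18, Sections 5.1 and 5.3].

- **(B1)** If $\|h\|_x\le1$, then $x+h\in\mathcal X$.
- **(B2)** The divergence $F(x+h)-F(x)-\langle\nabla F(x),h\rangle$ is at least $\omega(\|h\|_x)$. It is at most $\|h\|_x^2$ if $\|h\|_x\le1/2$.
- **(B3)** If $x+h\in\mathcal X$ and $\langle\nabla F(x),h\rangle\ge0$, then $\|h\|_x\le\nu+2\sqrt\nu\le3\nu$. In particular, this bound holds if $x\pm h\in\mathcal X$, or if $x=0$ and $h\in\mathcal X$.
- **(B4)** For $y\in\mathcal X$, $\langle\nabla F(x),y-x\rangle\le\nu$. Integration gives $F(sy)\le-\nu\log(1-s)$ for $s\in[0,1)$.

They apply equally to $F_i$ on $(1+\varepsilon_i)\mathcal X$.

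**Proof of Lemma 3.1.** (a) By (B4), $F_i(x)\le\nu\log(1+1/\varepsilon_i)\le\nu2^{i+1}$.

(b) Let $q$ be $p$ or $1-p$. For $y\in\mathcal X$,
$$q((1+\varepsilon_i)y)=(1+\varepsilon_i)q(y)-\varepsilon_iq(0)\ge-\varepsilon_i.$$
Applying (B1) to $F_i$ gives $\|\nabla q\|_{i,x,*}\le q(x)+\varepsilon_i$.

(c) By (B3), $\|h\|_0\le6\nu$, so $\pm h/(6\nu)\in\mathcal X$ by (B1). Hence $x\pm\varepsilon_ih/(6\nu)\in(1+\varepsilon_i)\mathcal X$. Apply (B3) to $F_i$. ∎

We also need a volume bound. Take a maximal $\mathcal Z\subseteq\mathcal X$ such that the sets $z+\delta\mathcal X$, $z\in\mathcal Z$, are disjoint. These sets lie in $(1+\delta)\mathcal X$, so
$$|\mathcal Z|\le(1+1/\delta)^n,\qquad\mathcal X\subseteq\mathcal Z+\delta(\mathcal X-\mathcal X).\tag{3}$$
If $L\ge2n$ and $G=\lfloor L\rfloor$, this gives $\log N(\mathrm e^{-L/G})\le n\log(1+\mathrm e^{3/2})\le G$. Therefore $\Gamma\le L$.

## Appendix C. Proof of Theorem 4.1 (Regret Analysis of Damped FTRL)

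**The iterates are interior.** By (1) and Lemma 3.1(a), $G_t$ is continuous on $\mathcal X$, so a minimizer exists.

Let $x$ be a boundary point and $\phi(s)=F(sx)$. By (B1), $\phi''(s)\ge(1-s)^{-2}$. Since $\phi'(0)=0$, we get $\phi'(s)\ge s/(1-s)$. Thus each function $s\mapsto F_i(sx)$ is nondecreasing on $[0,1]$, with derivative at least $1/(2\varepsilon_i)$ at $s=1$.

Now $w_{t,i}/\varepsilon_i\to\infty$ as $i\to\infty$, and $G_t-\sum_iw_{t,i}F_i$ is affine. Hence $G_t(sx)<G_t(x)$ for $s$ slightly below $1$. So $x_t$ is interior, and $p_t(x_t)>0$.

**Damping.** Apply $\log y\le\theta_ty-1-\log\theta_t$ with $y=p_t(u)/p_t(x_t)$. Since $y-1=\langle\nabla f_t(x_t),x_t-u\rangle$,
$$f_t(x_t)-f_t(u)\le\langle v_t,x_t-u\rangle+\theta_t-1-\log\theta_t.\tag{4}$$

**Stability.** Suppose an index $i$ and a number $a$ satisfy $\|v_t\|_{i,x_t,*}\le a\le w/2$, where $w=w_{t,i}$. The function $G_t-wF_i$ is convex and $x_t$ minimizes $G_t$. Therefore, by (B2),
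$$G_t(y)-G_t(x_t)\ge wB_i(y,x_t)\ge w\,\omega(\|y-x_t\|_{i,x_t}),\qquad y\in\mathcal X.$$
Moreover, $G_{t+1}\ge G_t+\langle v_t,\cdot\rangle$ and $\sup_{s\ge0}\{as-w\omega(s)\}=w\omega_*(a/w)\le a^2/w$. It follows that
$$\min G_{t+1}\ge\min G_t+\langle v_t,x_t\rangle-a^2/w.\tag{5}$$

For the analysis, set $w_{T+1,i}=w_{T,i}$. Sum (4) and (5), using $\min G_1\ge0$ and $\min G_{T+1}\le G_{T+1}(u)$. It remains to choose $i$ and $a$ in each round so that
$$a^2/w+\theta_t-1-\log\theta_t\le c_t.$$

*Case $\lambda_t\ge1/2$.* Take $i=i_t$. Then $\varepsilon_i\le p_t(x_t)$, so Lemma 3.1(b) allows $a=2\theta_t\le w/2$. Put $y=4/w$. The left side equals $y$ if $y\le1$, and is at most $1+\log y$ if $y>1$. In both cases it is at most $2\log(1+y)$.

*Case $\lambda_t<1/2$.* Here $i_t=0$ and $w_{t,0}\ge18$, so $\theta_t=1$. If $\lambda_t=0$, then $p_t\equiv1$ and we take $a=0$.

Otherwise, let $k=\log(1/\lambda_t)$ and take the least $i\ge0$ with $2^i\ge k$. Then $2^i\le2k$ and $\varepsilon_i\le\lambda_t$. Since $1-p_t(x_t)\le\lambda_t$ and $p_t(x_t)\ge1/2$, Lemma 3.1(b) allows $a=4\lambda_t$. By (1),
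$$a/w\le16k^2\mathrm e^{-k}\eta_t\le9\eta_t\le1/2.$$
Hence $a^2/w\le36\eta_t\lambda_t$. ∎

## Appendix D. Proofs in Section 5.1 (Small-Loss Bounds)

We first record two consequences of (2). Write $s=\eta_t\lambda_t$. If $\lambda_t<1/2$, then $s\le1/64$ and $36s\le37\log(1+s)$. Otherwise $2^{i_t}\le2\lambda_t$, so $1+4/w_{t,i_t}\le(1+4s)^2\le(1+s)^8$. In either case,
$$c_t\le37\log(1+\eta_t\lambda_t).\tag{6}$$
By Lemma 3.1(a), for $j=j_T$ and every integer $b\ge0$,
$$\sum_{i\ge0,\ i>j-b}w_{T,i}F_i(u)\le2\nu2^j(b+1).\tag{7}$$

### D.1 Proof of Theorem 5.1

Let $\hat L=\lambda_{1:T}$ and $J=j_T$. Among the rounds with $j_t=j$, all but the last have total loss at most $\nu j4^j$. By (6), they contribute at most $37\nu j2^j$ to $\sum_tc_t$. The last contributes at most $37\sqrt{2^{-j}\hat L}$, since $\log(1+s)\le\sqrt s$.

Summing over $j\le J$ and using (7) with $b=J+1$, we obtain
$$R_T=O\big(\nu J2^J+\sqrt{\hat L}\big).$$
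Either $J=5$ or $\hat L>\nu(J-1)4^{J-1}$. Therefore
$$R_T=O\Big(\nu+\sqrt{\nu\hat L\log(2+\hat L/\nu)}\Big).$$
The right side is at most $\hat L/2+O(\nu)$, so $\hat L\le2L_T^\star+O(\nu)$. Substituting this bound proves the theorem. ∎

### D.2 Proof of Theorem 5.2(i)

Let $b=\lceil\log_2(2+n/\nu)\rceil$. Let $j\ge7$ be least with $\nu b4^j\ge L$, and put $\eta=2^{-j}$. Take $\mathcal Z$ from (3) with
$$\delta=\eta\exp(-2^{j-b})/(18\nu^2).$$
For each $z\in\mathcal Z$, run Algorithm 1 with (2) and $j_t\equiv j$. Use $H_i=B_i(\cdot,z)$ for $i\le j-b$, and $H_i=F_i$ otherwise. Uniform aggregation costs
$$\log|\mathcal Z|\le n2^{j-b}+O(n(j+\log\nu))\le\nu2^j+O(n\log(\nu+L)).$$

Let $u$ be the best action, and choose $z$ with $u-z\in\delta(\mathcal X-\mathcal X)$. For $i\le j-b$, Lemma 3.1(c) gives $\|u-z\|_{i,z}\le\eta$, so $H_i(u)\le\eta^2$ by (B2). These indices have total weight at most $2/\eta$. By (6) and (7), the regret $R$ of copy $z$ satisfies
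$$R\le1+2\nu2^j(b+1)+37\eta(L+R).$$
Since $37\eta\le1/3$, we get $R=O(\nu b2^j+\eta L)$. Finally, $\nu b2^j+\eta L=O(\sqrt{\nu bL}+\nu b)$ and $\nu b=O(\nu+n)$. ∎

### D.3 Proof of Theorem 5.2(ii)

Take $\nu=n$ and $k=L/\Gamma\in[1,L]$. Let $C_0$ be a sufficiently large constant. If $k\le C_0\log L$, Theorem 5.1 gives regret $O(L)=O(\Gamma\log L)$. Assume from now on that $k>C_0\log L$, and set
$$\varepsilon=\mathrm e^{-k},\qquad\eta=\frac1{100L},\qquad\delta=\frac\eta{6n(n+1)}.$$
Call an index $i$ *coarse* if $2^i\le k/2$, and *fine* otherwise.

**The guesses.** Let $S$ be an $\varepsilon$-kernel with $|S|\le\mathrm e^\Gamma$. Let $\mathcal Z$ consist of all convex combinations $\sum_{a=0}^n\beta_as_a$ with $s_a\in S$ and
$$\beta_1,\dots,\beta_n\in\{0\}\cup\{\varepsilon(1+\delta)^m:m=0,1,\dots\}.$$
Each of these coefficients has at most $2+2k/\delta$ possible values. Thus $\log|\mathcal Z|=O(n\Gamma+n\log L)$.

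We claim that every $u\in\mathcal X$ has a guess $z\in\mathcal Z$ with $\|u-z\|_{i,z}\le\eta$ for all coarse $i$. By Carathéodory's theorem,
$$u\in\sum_{a=0}^n\alpha_as_a+\varepsilon(\mathcal X-\mathcal X)$$
for a convex combination of points of $S$ with $\alpha_0\ge1/(n+1)$. Transfer to $\alpha_0$ every other coefficient smaller than $\varepsilon$. The resulting combination $u'=\sum_a\alpha_as_a$ satisfies $u-u'\in(n+1)\varepsilon(\mathcal X-\mathcal X)$.

Round $\alpha_1,\dots,\alpha_n$ down to the grid and give the remaining mass to $s_0$. This yields $z=\sum_a\beta_as_a\in\mathcal Z$ with $|\alpha_a-\beta_a|\le(n+1)\delta\beta_a$ for every $a$. Hence both points $z\pm(u'-z)/((n+1)\delta)$ lie in $\mathcal X$. For coarse $i$, (B3) and Lemma 3.1(c) give
$$\|u-z\|_{i,z}\le3n(n+1)\delta+18n^2(n+1)\mathrm e^{-k/2}\le\eta,$$
where we used $n\le L$ and $k>C_0\log L$. This proves the claim.

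**The algorithm.** For each $z\in\mathcal Z$, run Algorithm 1 with $\eta_t\equiv\eta$ and
$$(w_{t,i},H_i)=\begin{cases}(1/\eta,\ B_i(\cdot,z)),&i\text{ coarse},\\ (4^{-i}/\eta,\ F_i),&i\text{ fine}.\end{cases}$$
Consider the copy associated with the best action $u$. In $\sum_iw_{T,i}H_i(u)$, the coarse indices contribute at most $k\eta\le1$. The fine indices contribute at most $8n/(k\eta)=800n\Gamma$.

If $\lambda_t<1/2$ or $i_t$ is coarse, then $c_t\le36\eta\lambda_t$. Otherwise $k/2<2^{i_t}\le2\lambda_t$. Since $\log(1+s)/s$ decreases,
$$c_t\le2\log(1+16\eta\lambda_t^2)\le4\log(1+\lambda_t)\le\frac{16\log(1+k)}k\lambda_t.$$
The regret $R$ of this copy therefore satisfies
$$R\le1+800n\Gamma+\Big(36\eta+\frac{16\log(1+k)}k\Big)(L+R).$$
For large $C_0$, the coefficient of $L+R$ is at most $1/2$. So $R=O(n\Gamma+\Gamma\log L)$. Adding the aggregation cost $\log|\mathcal Z|$ finishes the proof. ∎

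## Appendix E. Proof of Theorem 5.3 (Gradual-Variation Bound)

Put $q_t=1-p_t(y_t)$. Applying (B1) to the nonnegative functions $p_t$ and $1-p_t$ gives
$$\|\nabla f_t(y_t)\|_{y_t,*}\le\frac{\min\{1-q_t,q_t\}}{1-q_t}\le2q_t.$$
The derivation of (5) applies to the regularizer $F/\eta_t$, with $w=1/\eta_t$ and $a=2q_t$. Compare with $u'=(1-1/T)u$. We have $F(u')\le\nu\log T$ by (B4), and $p_t(u')\ge(1-1/T)p_t(u)$. Hence
$$\sum_t\big(f_t(y_t)-f_t(u)\big)\le\frac{\nu\log T}{\eta_T}+4\sum_t\eta_tq_t^2+2.\tag{8}$$

The Frank–Wolfe step cancels the terms $4\eta_tq_t^2$. Drop the index $t$. Since $p(z)\ge1-\delta$,
$$p(z)/p(y)\ge(1-\delta)(1+q)\ge1+q-2\delta.$$
Also $0\le\beta\le1/4$ and $16\eta(q-\delta)\le\beta\le16\eta(q+\delta)$. For $a,b\in[0,1/2]$ we have $\log(1+a-b)\ge a/2-2b$. Therefore
$$\begin{aligned}f(y)-f(x)&\ge\log(1+\beta q-2\beta\delta)\ge\beta q/2-4\beta\delta\\&\ge\eta(8q^2-72q\delta-64\delta^2)\ge4\eta q^2-388\eta\delta^2.\end{aligned}$$
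Together with (8), this yields
$$R_T\le\frac{\nu\log T}{\eta_T}+388\sum_t\eta_t\delta_t^2+2.$$
Since $\delta_t\le1$, we have $\sum_t\delta_t^2/\sqrt{1+\sum_{s<t}\delta_s^2}\le2\sqrt{1+V_T}$. The definition of $\eta_t$ now gives the result. ∎

## Appendix F. Proof of Theorem 6.1 (Lower Bound for Convex Bodies)

**Lemma F.1.** *If a real $2n\times2n$ matrix $E$ has unit diagonal and rank at most $n$, then $\sum_{a\ne b}\min\{E_{ab}^2,1\}\ge n$.*

*Proof.* Suppose $m$ off-diagonal entries exceed $1$ in absolute value. Setting them to zero gives a matrix $I+B$ of rank at most $n+m$. Then $B$ acts as $-I$ on a subspace of dimension at least $n-m$, so $\|B\|_F^2\ge n-m$. The sum in the statement equals $m+\|B\|_F^2$. ∎

Let $\varepsilon=\mathrm e^{-k}$, $q=\varepsilon/4$, and $N=N(\varepsilon)$. We may assume $N\ge3$. No set of fewer than $N$ points is an $\varepsilon$-kernel. We can therefore choose, successively for $a\in[N]$, an affine $\ell_a$ with $\ell_a(\mathcal X)=[0,1]$ and a point $u_a\in\mathcal X$ such that
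$$\ell_a(u_a)=0,\qquad\ell_a(u_b)>\varepsilon\quad\text{for all }b<a.$$

**Reality's strategy.** Define distributions $\mu_t$ on $[N]$ by $\mu_t(b)\propto\prod_{s\le t}p_s(u_b)$, with $\mu_0$ uniform. In round $t$, write $\mu=\mu_{t-1}$ and $\bar u=\sum_b\mu(b)u_b$. The stopping rule below ensures that $\max_b\mu(b)<1/2$. Consequently, the set
$$A=\{a:\mu(\{1,\dots,a-1\})\ge1/4\}$$
has $\mu(A)\ge1/4$. Moreover, $\ell_a(\bar u)\ge q$ for every $a\in A$.

Reality draws $a$ from $\mu(\cdot\mid A)$ and forms $p=q\ell_a/\ell_a(\bar u)$, which takes values in $[0,1]$. With probability $q$ it announces $p$; call this a *hit*. Otherwise it announces $1-p$.

The game stops at the first time $\tau$ at which $\max_b\mu_\tau(b)\ge1/2$, or $D$ hits have occurred, or $\tau\ge D/q$.

**The best loss.** Let $Q_t=p_t(\bar u)$. This equals $q$ for a hit and $1-q$ otherwise. Telescoping gives $\prod_tQ_t=N^{-1}\sum_b\prod_tp_t(u_b)$, so
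$$L_\tau^\star\le\sum_{t\le\tau}\log(1/Q_t)-\log\big(N\max_b\mu_\tau(b)\big).\tag{9}$$
The hits contribute at most $D(k+\log4)$ to the sum, and the other rounds at most $2D$. Thus $L_\tau^\star\le5kD$ on every realization.

**The regret.** Given the past and $a$, the pair $(p(x_t),1-p(x_t))$ is a probability vector. By Gibbs' inequality, Learner's conditional expected loss is at least that of $\log(1/Q_t)$. Writing $\operatorname{Ent}$ for Shannon entropy, (9) gives
$$\mathbb ER_\tau\ge\mathbb E\log\big(N\max_b\mu_\tau(b)\big)\ge\mathbb E[\log N-\operatorname{Ent}(\mu_\tau)].\tag{10}$$

Fix a round and put $M_{ab}=\ell_a(u_b)/\ell_a(\bar u)$. Given $a$, the expected decrease of entropy is the mutual information between $b\sim\mu$ and a Bernoulli variable of mean $qM_{ab}$. Binary relative entropy dominates the squared Hellinger distance, so this decrease is
$$\mathbb E_{b\sim\mu}\operatorname{kl}(qM_{ab}\,\|\,q)\ge q\,\mathbb E_{b\sim\mu}(\sqrt{M_{ab}}-1)^2\ge\frac q6\,\mathbb E_{b\sim\mu}\min\{(1-M_{ab})^2,1\}.$$

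The matrix indexed by $a,b\in A$ with entries
$$1-M_{ab}=\langle\nabla\ell_a,\bar u-u_b\rangle/\ell_a(\bar u)$$
has unit diagonal and rank at most $n$. Apply Lemma F.1 to $2n$ independent samples from $\mu(\cdot\mid A)$ and take expectations. For two independent samples $a,b$, we obtain
$$\mathbb E\min\{(1-M_{ab})^2,1\}\ge\frac1{4n}.$$
Since $\mu(A)\ge1/4$, each round decreases the entropy by at least $q/(96n)$ in conditional expectation. By (10), $\mathbb ER_\tau\ge q\,\mathbb E\tau/(96n)$.

Let $P$ be the probability that $\max_b\mu_\tau(b)\ge1/2$. Outside this event, the number of hits plus $q\tau$ is at least $D$. The expected number of hits is $q\,\mathbb E\tau$, so $2q\,\mathbb E\tau\ge(1-P)D$. The first inequality in (10) also gives $\mathbb ER_\tau\ge P\log(N/2)$. Hence
$$\mathbb ER_\tau\ge\max\Big\{P\log\frac N2,\ (1-P)\frac D{192n}\Big\}.$$
One of $P$ and $1-P$ is at least $1/2$, and some realization attains at least the expected regret. ∎

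## Appendix G. Proofs in Section 6.2 (Lower Bound for Quantum States)

### G.1 Proof of Theorem 6.2

**States and measurements.** Set
$$r=\lfloor d/2\rfloor,\qquad m=d-r,\qquad\alpha=\frac1{\sqrt{200m}},\qquad\gamma=\frac{\alpha^2}{4r}\in\Big[\frac1{200d^2},\frac1{800}\Big].$$
For $X\in\mathbb R^{m\times r}$ whose rows $X_i$ have Euclidean norm at most $1$, define
$$W=\begin{pmatrix}I_r\\ \alpha X\end{pmatrix},\qquad\sigma(X)=\frac{WW^\top}{\|W\|_F^2}\in\mathcal D_d.$$
For $i\in[m]$ and $y\in\mathbb R^r$ with $\|y\|\le1$, let $b=(-\alpha y,e_i)\in\mathbb R^d$ and $\ell_{i,y}(\rho)=b^\top\rho b/4$. This function takes values in $[0,1/2]$. Since $W^\top b=\alpha(X_i-y)$ and $r\le\|W\|_F^2\le r+1/200$,
$$\mathrm e^{-1/(200r)}\gamma\|X_i-y\|^2\le\ell_{i,y}(\sigma(X))\le\gamma\|X_i-y\|^2.\tag{11}$$

**The comparator.** For each $k\in[K]$, $i\in[m]$, and $j\in[r_k]$, draw $r_k$ independent uniform signs. Let $Z_{kij}$ be their majority, with ties broken by a fair coin. Set $Z_{kij}=0$ for $j>r_k$, and write $Z_{ki}=(Z_{kij})_{j\in[r]}$.

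The nonzero $Z_{kij}$ are independent uniform signs. A sum of $r_k$ uniform signs has expected absolute value at least $\sqrt{r_k/3}$, by its second and fourth moments. So each sign $\xi$ contributing to $Z_{kij}$ satisfies
$$\mathbb E[\xi Z_{kij}]\ge1/\sqrt{3r_k}.\tag{12}$$
With $\kappa=1/32$, put
$$X_i=\kappa\sum_{k=1}^K2^{-k}Z_{ki}/\sqrt{r_k},\qquad\sigma=\sigma(X).$$

Fix $k$ and $i$. Let $\hat X$ be the part of this sum with indices smaller than $k$, and let $Y=2^k(X_i-\hat X)$. Then $\|Y\|\le2\kappa$. The coordinates of $Y$ are independent weighted sums of uniform signs, and vanish beyond $r_k$. Using $r_{k'}\ge2^{k-k'}r_k$ for $k'\ge k$, we get
$$\mathbb EY_j^2\le\frac{2\kappa^2}{r_k},\qquad\operatorname{Var}\|Y\|^2\le2\sum_{j\le r_k}(\mathbb EY_j^2)^2\le\frac{8\kappa^4}{r_k}.\tag{13}$$
Set $v=\mathbb E\|Y\|^2\le4\kappa^2$ and $q=\gamma4^{-k}(1+v)$. Both are deterministic.

**Reality's strategy.** There is one *step* for each sign $\xi$, so scale $k$ has $mr_k^2$ steps. The steps are played in a fixed order with $k$ nondecreasing. For a sign $\xi$ belonging to $(k,i,j)$, define
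$$p_\pm=\ell_{i,\ \hat X\mp2^{-k}e_j},\qquad p_\circ=1-p_+-p_-.$$
In each round of the step, Reality tosses an independent coin. With probability $2q$, it announces $p_\xi$ and ends the step; call this a *hit*. Otherwise it announces $p_\circ$; call this a *miss*. The step is cut off after $\lceil1/(2q)\rceil\le1/q$ rounds.

Each step has at most two runs and at most $200d^24^k$ rounds. This proves the claims about the horizon and the number of runs.

**The best loss.** Within a step, define
$$U=\frac{\|Y\|^2-v}{1+v},\qquad S=\frac{2\xi Y_j}{1+v}.$$
Then $|U|\le1/256$ and $|S|\le1/8$. By (11),
$$\mathrm e^{-1/(200r)}(1+U+S)\le\frac{p_\xi(\sigma)}q\le1+U+S,\qquad p_\circ(\sigma)\ge1-2q(1+U).\tag{14}$$
A hit costs $\sigma$ at most $\log(2/q)=O(k+\log d)$. Each miss costs at most $3q$, so all misses in the step cost at most $3$. The bound on $L_T^\star$ therefore holds on every realization.

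**The regret.** Condition on the randomness of earlier steps, the majorities at earlier scales, and the event that the current step is still running. Its sign $\xi$ remains uniform. Thus the next function is $p_+,p_-,p_\circ$ with probabilities $q,q,1-2q$.

Let $Q_t$ be the probability of the realized outcome. Since $p_++p_-+p_\circ=1$, Gibbs' inequality gives
$$\mathbb ER_T\ge\mathbb E\sum_t\log\frac{p_t(\sigma)}{Q_t}.$$

A step ends in a hit with probability $\pi\ge1-1/\mathrm e\ge1/2$. Its expected number of misses is $\pi/a$, where $a=2q/(1-2q)\le1$. The coins are independent of all signs and majorities. By (14), the step contributes at least
$$\pi\Big(-\frac1{200r}+\mathbb E\log(1+U+S)+\frac1a\,\mathbb E\log(1-aU)\Big).\tag{15}$$
From (12) and (13),
$$\mathbb EU=0,\qquad\mathbb ES\ge\frac\kappa{r_k},\qquad\mathbb ES^2\le\frac{8\kappa^2}{r_k},\qquad\mathbb EU^2\le\frac{8\kappa^4}{r_k}.$$
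Since $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, the expression in parentheses in (15) is at least
$$\mathbb ES-2\mathbb ES^2-3\mathbb EU^2-\frac1{200r}\ge\frac{\kappa-16\kappa^2-24\kappa^4-1/200}{r_k}\ge\frac1{100r_k}.$$
Summing over the steps and using $m\ge d/2$ gives $\mathbb ER_T\ge d\sum_kr_k/400$. Some realization attains this bound. ∎

### G.2 Proof of Corollary 6.3

Take $d=2$ and $r_k=1$. At each hit, announce the concave function $\min\{1,p_\xi/(2q)\}$ instead of $p_\xi$. By (14), $q/2\le p_\xi(\sigma)\le2q$. The truncation is therefore inactive at $\sigma$ and can only increase Learner's loss. Rescaling does not affect regret, so the preceding lower bound remains valid. Each of the $K$ steps now costs $\sigma$ at most $\log4+3\le5$. ∎

## Appendix H. Proofs of the Main Theorems

### H.1 Proof of Theorem 1.1

The upper bound is Theorem 5.2(ii).

For the lower bound, fix an affine $\ell$ with $\ell(\mathcal X)=[0,1]$. Restrict Reality to $\ell$ and $1-\ell$ for $\lfloor L\rfloor$ rounds. Then $L_T^\star\le L\log2$, and the game is binary probability forecasting. Its minimax regret is $\Omega(\log L)$ [CL06, Chapter 9]. This suffices if $\Gamma\le5$.

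If $\Gamma\ge6$, put $G=\Gamma-1$, $k=L/G\ge1$, and $D=\lfloor G/5\rfloor$. By the definition of $\Gamma$, $\log N(\mathrm e^{-k})>G$. Theorem 6.1 gives $\mathcal R_{\mathcal X}(L)=\Omega(\Gamma/n)$. The two lower bounds together prove the first assertion.

If $\mathcal X$ is a polytope with $m$ vertices, then $\Gamma\le\lceil\log m\rceil$. Its regret is therefore $\Theta(\log L)$.

Suppose that $\mathcal X$ is semialgebraic and not a polytope. Theorem 5.2(i) gives the upper bound $O(\sqrt L)$. Klee's theorem [Kle59] states that a convex body all of whose two-dimensional projections are polygons is a polytope. Hence some planar projection of $\mathcal X$ is not a polygon.

This projection is semialgebraic, so its boundary consists of finitely many analytic arcs and points. One arc is not a segment, and thus contains a compact subarc of positive curvature. A cap $\{\ell\le\varepsilon\}$ cut parallel to a tangent of that subarc has diameter $O(\sqrt\varepsilon)$, with a constant depending on $\mathcal X$. There are therefore $\Omega(\varepsilon^{-1/2})$ disjoint such caps, and every $\varepsilon$-kernel meets the preimage of each.

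It follows that $\log N(\mathrm e^{-k})\ge k/2-O(1)$. Hence $\Gamma=\Omega(\sqrt L)$, as required. ∎

**Remark H.1.** For $a>1$, let
$$\Sigma=\Big\{\sum_{j\ge1}\xi_j4^{-\lceil j^a\rceil}:\xi_j\in\{0,1\}\Big\},\qquad\mathcal X=\operatorname{conv}\{(s,s^2):s\in\Sigma\}.$$
In this remark, constants depend on $a$. The packing and covering numbers of $\Sigma$ at scale $\mathrm e^{-k}$ are $\exp\Theta(k^{1/a})$. A cover at scale $c\varepsilon$ gives an $\varepsilon$-kernel. Conversely, $y-2sx+s^2\ge(x-s)^2$ for $(x,y)\in\mathcal X$, so a packing at scale $C\sqrt\varepsilon$ gives disjoint caps. Thus $\Gamma=\Theta(L^{1/(1+a)})$, and Theorem 1.1 gives $\mathcal R_{\mathcal X}(L)=L^{1/(1+a)+o(1)}$.

### H.2 Proof of Theorem 1.2

**(i), upper bound.** Here $n=d^2-1$ and $\nu=d$. If $L\le d^4$, use Theorem 5.1 and $\log(L/d)\le3\log\min\{d,L/d\}$. If $L>d^4$, use Theorem 5.2(i) and
$$d^2\log(2L)\le\sqrt d\,L^{3/8}\log(2L)=O(\sqrt{dL}).$$

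**(i), lower bound.** Put $\Lambda=L/d$ and
$$J=\max\Big\{1,\Big\lfloor\tfrac1{12}\log_2\min\{d,\Lambda\}\Big\rfloor\Big\},\qquad A=\Big\lfloor2^{-J}\sqrt{\Lambda/(C_1J)}\Big\rfloor.$$
We have $2^J\sqrt J\le4\Lambda^{1/6}$ and $\Lambda\ge C\log^3d$. For large $C$, it follows that $A\ge\max\{1,\log d\}$. Also $2^{J-1}\le\lfloor d/2\rfloor$.

Form $J$ consecutive blocks of scales. Block $b$ contains $A2^{b-1}$ scales, each with $r_k=2^{J-b}$. Within this block, $k+\log d\le A2^{b+1}$. Theorem 6.2 gives
$$L_T^\star\le C_1dJA^24^J\le L,\qquad R_T\ge\frac{dJA2^J}{800}=\Omega(\sqrt{dLJ}).$$
Since $J=\Theta(\log\min\{d,L/d\})$, this proves (i).

**(ii), upper bound.** Aggregate Algorithm 2 with exponential weights, whose regret is $O(d^2\log T)$ [HAK07, Theorem 7].

**(ii), lower bound.** Apply Theorem 6.2 with
$$K=\Big\lfloor\tfrac14\log_2T\Big\rfloor,\qquad r_k\equiv s:=\min\Big\{\lfloor d/2\rfloor,\ \Big\lfloor\sqrt{V/(d\log T)}\Big\rfloor\Big\}.$$
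Normalize each function to have maximum $1$ before passing it to the algorithm. The sequence has length at most $67d^5\sqrt T\le T$. Pad it to length $T$ with $p_t\equiv1$, which does not change the regret.

There are at most $2dKs^2\le V$ changes of function, each contributing at most $1$ to the variation. The regret is at least
$$dKs/400=\Omega\big(\min\{\sqrt{dV\log T},\ d^2\log T\}\big).\qquad∎$$
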